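# Ridge Logistic Regression with Cardinality-Constrained Sample and Feature Selection: From Local to Near-Global Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**—A classifier can be protected from outliers, irrelevant features and class imbalance by letting it choose its own training samples and features. Adeli et al. formulated this as logistic regression under two cardinality constraints and proved that block coordinate descent accumulates at local minima. Such minima can be worse than the optimum by an arbitrary factor. For their hybrid $\ell_0$-$\ell_2$ model with ridge weight $\lambda>0$, we give a randomized variant that stops at a local minimum whose value is, with probability at least $0.99$, within a factor $1+\varepsilon$ of the global minimum. Both constraints hold exactly. Suppose that $k$ of $n$ samples and $\tau$ of $p$ features are selected, and that any $\tau$ entries of each sample in some optimal selection have Euclidean norm at most a given $R$. With $\kappa=kR^2/\lambda$, the accuracy $1+\varepsilon$ is reached in time
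$$\exp\!\big(O\big(\kappa\,\varepsilon^{-2}\log(en/k)\log(ep/\tau)\big)\big)$$
times a polynomial. A finite descent then yields local optimality. We prove matching conditional lower bounds on two families of instances: for $\kappa/\varepsilon^2$ under randomized Gap-ETH, and for the product of the logarithms under the strong planted clique hypothesis.

**Index Terms**—Sample selection, feature selection, logistic regression, global optimization, approximation schemes, fine-grained complexity.

## 1 INTRODUCTION

Training sets in imaging often contain unreliable samples, many uninformative measurements, and classes of very different sizes. The sample and feature selection (SFS) model of Adeli et al. [1] treats these defects together. It fits a logistic classifier to a prescribed number of samples from each class, with a prescribed number of features, and optimizes over both choices.

The main theorem of [1] (Theorem 2.3 there) says that accumulation points of block coordinate descent (BCD) are local minima. It assumes continuous losses, and that repeated sample selections eventually produce identical classifiers. The theorem does not bound the value of the minimum found. Moreover, sample selections are discrete, so a small neighborhood of a point contains no competing selection.

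We ask what it costs to find a local minimum that is also nearly optimal among *all* selections of samples and features. We study the hybrid $\ell_0$-$\ell_2$ model, which was the most accurate one in the experiments of [1].

### 1.1 Related Works

**Local Guarantees.** Alternating between sorting and refitting from random starts is the standard heuristic for trimmed estimation [2], including sparse logistic regression [3]. Convergence to stationary points or local minimizers of related models is proved in [4], [5], [6]. These results do not compare the limit with the global optimum. The need to examine tied selections is known from difference-of-convex programming [7] and $k$-means [8], and our stopping test follows that idea.

**Global Guarantees.** Mixed-integer programming certifies optimality for joint selection in linear [9] and logistic [10] regression, by a search that can be exponential. Polynomial bounds for penalized trimmed regression in fixed dimension appear in [11]. Approximation guarantees for feature selection alone are given in [12], [13]. Without regularization, both sparse regression and regression with outliers are NP-hard to approximate within any factor [14].

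**Sampling-Based Approximation.** The closest methods are the proper learners for large-margin halfspaces [15], [16], the random initialization scheme for nonconvex Lipschitz losses on norm balls [17], and the quasi-polynomial schemes for games and dense bipartite subgraphs [18], [19]. The learners do not enforce a cardinality constraint on the features. The latter schemes give additive guarantees for bilinear objectives. We know of no earlier multiplicative approximation scheme for the joint model in unrestricted dimension.

### 1.2 Summary and Contributions

Our contributions are the following.

1. A random selection of samples, produced by one sort, is nearly optimal with an explicit probability (Theorem 2.2). This needs only norm bounds on the samples and on the classifier being compared against.
2. For the hybrid model with $\lambda>0$, a variant of BCD started from such selections stops at a local minimum that is $(1+\varepsilon)$-optimal with high probability (Theorem 2.3). Local optimality holds against every sample selection, even with ties. Nothing is assumed about the samples that the optimum discards.
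3. Under the hypotheses stated in Section 3, the exponent of the running time is optimal up to a constant on two families of instances (Theorem 3.2).

Several tools are classical. Theorem 2.2 combines Maurey's sampling method [20] with the Gaussian shift behind the dual Sudakov inequality [21], after the usual splitting of a vector into its large and small entries. The feature step is an exchange search in the spirit of [22], [23]. Planted cliques were used as a barrier for quasi-polynomial schemes in [24].

## 2 NEAR-GLOBAL SAMPLE AND FEATURE SELECTION

Section 2.1 fixes the model, Section 2.2 gives the algorithm, and Section 2.3 proves its guarantees.

### 2.1 Modelling Joint Selection

Let $X$ have rows $x_1,\dots,x_n\in\mathbb R^p$ with labels $y_i\in\{-1,+1\}$. For $z=\pm1$, put $I(z)=\{i:y_i=z\}$ and $n_z=|I(z)|$. Fix $\lambda>0$ and integers $1\le k_z\le n_z$ and $1\le\tau\le p$, and write $k=k_-+k_+$. Let $\mathcal A$ be the set of $\alpha\in\{0,1\}^n$ with exactly $k_z$ ones in each $I(z)$. With $\sigma(t)=\log(1+e^{-t})$, define
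$$l(\alpha,\beta,\beta_0)=\sum_i\alpha_i\,\sigma\big(y_i(x_i^\top\beta+\beta_0)\big),\qquad f=l+\frac\lambda2\|\beta\|_2^2 .$$
The hybrid model [1, Eq. (3)] is
$$\mathrm{OPT}=\min\{f(\alpha,\beta,\beta_0):\ \alpha\in\mathcal A,\ \|\beta\|_0\le\tau,\ \beta_0\in\mathbb R\}.\tag{1}$$

Every selection contains both classes, so $f(\alpha,\cdot,\cdot)$ is strictly convex and coercive. We write $\mathrm{fit}(\alpha,S)$ for its unique minimizer subject to $\operatorname{supp}\beta\subseteq S$. In particular, OPT is attained and positive.

We use $0<\sigma''\le1/4$ and $|\sigma'|\le\min\{1,\sigma\}\le\sqrt\sigma$. The latter shows that $\sqrt\sigma$ is $\frac12$-Lipschitz. Thus, for fixed $\beta_0$ and any index set $J$, the function $N_J(u)=\big(\sum_{i\in J}\sigma(y_i(u_i+\beta_0))\big)^{1/2}$ satisfies
$$|N_J(u)-N_J(u')|\le\tfrac12\|(u-u')_J\|_2.\tag{2}$$

#### 2.1.1 Stable Local Minima

We call a feasible point $(\alpha,\beta,\beta_0)$ a *stable local minimum* if
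$$f(\alpha',\beta',\beta_0')\ge f(\alpha,\beta,\beta_0)$$
for every $\alpha'\in\mathcal A$ and all feasible $(\beta',\beta_0')$ near $(\beta,\beta_0)$. Such a point is a local minimum in the sense of [1].

The converse fails. Take $p=\tau=k_\pm=1$, positive samples $x_1=1$ and $x_2=-1$, and a negative sample $x_3=1$. From $\beta=1$, BCD selects samples 1 and 3 and fits $\beta=\beta_0=0$. If ties are broken by index, it stays there, with value $2\log2$. But samples 2 and 3 with $(\beta,\beta_0)=(-s,0)$ give $2\sigma(s)+\lambda s^2/2$, which is smaller for all small $s>0$. Also, $\mathrm{OPT}\to0$ as $\lambda\to0$, so the ratio to the optimum is unbounded.

#### 2.1.2 Complexity Parameters

Let $\|v\|_{(s)}$ be the Euclidean norm of the $s$ entries of $v$ of largest magnitude, with $\|v\|_{(0)}=0$. The algorithm receives a number $R>0$ with the following property.

**(A)** Some global minimizer of (1) selects only samples with $\|x_i\|_{(\tau)}\le R$.

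The choice $R=\max_i\|x_i\|_{(\tau)}$ is always valid for nonzero data. If the optimally selected samples have entries in $[-1,1]$, then $R=\sqrt\tau$ is valid, however large $p$ and the outliers are.

For $\varepsilon\in(0,1]$, put
$$\kappa=\frac{kR^2}{\lambda},\qquad H=\log|\mathcal A|,\qquad E=\frac{R^2}{\lambda}\Big(\frac k\varepsilon+\frac H{\varepsilon^2}\Big)\log\frac{ep}\tau .$$
Since $|\mathcal A|\le\binom nk\le(en/k)^k$,
$$E\le\frac{2\kappa}{\varepsilon^2}\,\log\frac{en}k\,\log\frac{ep}\tau.\tag{3}$$

Below, "poly" denotes a fixed polynomial in the input size and $1/\varepsilon$. In upper bounds, real arithmetic and random draws have unit cost. The stage whose running time we bound uses only approximate fits. The final descent uses exact fits, as the analysis in [1] does.

### 2.2 Determining a Solution via Randomly Initialized BCD

#### 2.2.1 Random Sample Selection

For a score vector $u\in\mathbb R^n$, let $\alpha(u)\in\mathcal A$ select the $k_z$ samples with largest $y_iu_i$ in each class, breaking ties by index. Since $\sigma$ is decreasing, $\alpha(u)$ minimizes $\sum_i\alpha_i\sigma(y_i(u_i+\beta_0))$ over $\mathcal A$ for every $\beta_0$ (cf. [1, Lemma 2.1]). Note also that $\alpha(\rho u)=\alpha(u)$ for $\rho>0$. Hence we need not guess the bias or the scale of a good classifier.

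Write $x_i=a_i+b_i$, where $a_i$ keeps the $\tau$ entries of largest magnitude and $b_i$ keeps the rest. If $\|x_i\|_{(\tau)}\le R$, then
$$\|a_i\|_2\le R,\qquad\|b_i\|_\infty\le R/\sqrt\tau.\tag{4}$$
For an integer $m\ge1$, draw independently $g\sim\mathcal N(0,I_p)$ and vectors $\zeta_1,\dots,\zeta_m$ uniform on $\{\pm e_1,\dots,\pm e_p\}$. The random scores are
$$v_i=\frac{a_i^\top g}{\sqrt m}+\frac{\sqrt\tau}m\sum_{t=1}^m b_i^\top\zeta_t.\tag{5}$$
These scores need not come from any linear classifier. They are used only for sorting.

#### 2.2.2 Feature Selection and Descent

For each random selection, Algorithm 2 in the Appendix solves the feature block within a factor $1+\varepsilon/3$. The best result initializes the descent.

> **Algorithm 1** Near-Global SFS
>
> **Input:** an instance of (1), $R$ and $\varepsilon$.
>
> 1. Set aside all samples with $\|x_i\|_{(\tau)}>R$. Put $m=1+\lfloor576R^2H/(\lambda\varepsilon^2)\rfloor$ and $T=\lceil20(17p/\tau)^m\rceil$.
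> 2. Repeat $T$ times independently: draw $v$ by (5) and apply Algorithm 2 to $\alpha(v)$. Keep the triple $(\alpha,\beta,\beta_0)$ of smallest value.
> 3. Restore all samples and set $(\beta,\beta_0)\leftarrow\mathrm{fit}(\alpha,\operatorname{supp}\beta)$.
> 4. While $f(\alpha(X\beta),\beta,\beta_0)<f(\alpha,\beta,\beta_0)$, set $\alpha\leftarrow\alpha(X\beta)$ and then $(\beta,\beta_0)\leftarrow\mathrm{fit}(\alpha,\operatorname{supp}\beta)$.
> 5. Let $F=\operatorname{supp}\beta$ if $\|\beta\|_0=\tau$, and $F=\{1,\dots,p\}$ otherwise. Examine $\alpha'=\alpha$ and every $\alpha'$ obtained by exchanging one selected and one unselected sample of the same class and equal loss. If $\partial f(\alpha',\beta,\beta_0)/\partial\beta_j\ne0$ for one such $\alpha'$ and some $j\in F\cup\{0\}$, set $\alpha\leftarrow\alpha'$, refit on $(\operatorname{supp}\beta\cup\{j\})\setminus\{0\}$, and go to Step 4.
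>
> **Output:** $(\alpha,\beta,\beta_0)$.

### 2.3 Convergence and Approximation Properties

Lemma 2.1 shows that sorting tolerates errors in the scores. Theorem 2.2 bounds the probability that the scores (5) are accurate enough. Theorem 2.3, our main result, combines this with the guarantee for the feature block.

Let $h_z=\min\{k_z,n_z-k_z\}$, and define the seminorm
$$\|\xi\|_{\mathcal A}^2=\sum_{z=\pm1}\|\xi_{I(z)}\|_{(h_z)}^2 .$$

**Lemma 2.1.** *For all $u\in\mathbb R^n$, $\alpha\in\mathcal A$ and $(\beta,\beta_0)$,*
$$\sqrt{l(\alpha(u),\beta,\beta_0)}\le\sqrt{l(\alpha,\beta,\beta_0)}+\|u-X\beta\|_{\mathcal A}.$$

*Proof.* Let $U$, $V$ and $C$ be the sets of samples selected only by $\alpha(u)$, only by $\alpha$, and by both. Each of $U$ and $V$ has at most $h_z$ elements in class $z$. The optimality of $\alpha(u)$ gives $N_U(u)\le N_V(u)$. Put $D=\|u-X\beta\|_{\mathcal A}$. By (2),
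$$N_U(X\beta)\le N_U(u)+D/2\le N_V(u)+D/2\le N_V(X\beta)+D.$$
Evaluating at $X\beta$ and using the triangle inequality in $\mathbb R^2$, we obtain $(N_C^2+N_U^2)^{1/2}\le(N_C^2+N_V^2)^{1/2}+D$. ∎

**Theorem 2.2.** *Suppose that $\|x_i\|_{(\tau)}\le R$ for all $i$. Fix $\rho>0$ and $\beta$ with $\|\beta\|_2\le\rho$ and $\|\beta\|_1\le\rho\sqrt\tau$. With probability at least $\frac14(17p/\tau)^{-m}$, the scores (5) satisfy*
$$\sqrt{l(\alpha(v),\beta,\beta_0)}\le\sqrt{l(\alpha,\beta,\beta_0)}+\rho R\sqrt{32H/m}$$
*for all $\alpha\in\mathcal A$ and $\beta_0\in\mathbb R$.*

*Proof.* Put $w=\beta/\rho$ and $\xi=v-Xw$. Let $\mathcal G$ be the event $\|\xi\|_{\mathcal A}^2\le32R^2H/m$. On $\mathcal G$, the conclusion follows from Lemma 2.1 with $u=\rho v$. We bound the probability of $\mathcal G$ under the sampling law $P$ by comparison with another law $Q$.

*Definition of $Q$.* The variables remain independent. The vector $g$ has law $\mathcal N(\sqrt m\,w,I_p)$, and each $\zeta_t$ has law
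$$\pi(se_j)=\frac{\max\{sw_j,0\}}{\sqrt\tau}+\frac1{2p}\Big(1-\frac{\|w\|_1}{\sqrt\tau}\Big),\qquad s=\pm1 .$$
This is a probability distribution with mean $w/\sqrt\tau$. Therefore $\mathbb E_Qv_i=a_i^\top w+b_i^\top w=x_i^\top w$.

*The event is likely under $Q$.* By (4), $\xi_i$ is the sum of a centered Gaussian of variance at most $R^2/m$ and an independent average of $m$ independent centered variables, each confined to an interval of length $2R$. Hoeffding's lemma gives $\mathbb E_Qe^{s\xi_i}\le e^{s^2R^2/m}$ for all real $s$. Substitute $s=\gamma\sqrt m/(2R)$ and average over a standard Gaussian $\gamma$. This yields
$$\mathbb E_Q\exp\Big(\frac{m\xi_i^2}{8R^2}\Big)\le\mathbb E\,e^{\gamma^2/4}=\sqrt2 .$$

Consider a class with $h=h_z\ge1$. Jensen's inequality, applied to the $h$ largest values of $\xi_i^2$ in the class, gives
$$\exp\Big(\frac{m\|\xi_{I(z)}\|_{(h)}^2}{8R^2h}\Big)\le\frac1h\sum_{i\in I(z)}\exp\Big(\frac{m\xi_i^2}{8R^2}\Big).$$
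By Markov's inequality, the right side exceeds $6n_z/h$ with probability less than $1/4$. Since $n_z/h\ge2$, we have $6n_z/h\le(n_z/h)^4$. Also $(n_z/h)^h\le\binom{n_z}h=\binom{n_z}{k_z}$. Thus, with probability at least $3/4$,
$$\|\xi_{I(z)}\|_{(h)}^2\le\frac{32R^2}m\log\binom{n_z}{k_z}.$$
This inequality is trivial when $h_z=0$. A union bound over the two classes gives $Q(\mathcal G)\ge1/2$.

*Comparison of the laws.* Under $P$, the likelihood ratio of $g$ has second moment $e^{m\|w\|_2^2}\le e^m$. The likelihood ratio of each $\zeta_t$ has second moment
$$2p\sum_{s,j}\pi(se_j)^2\le2p\Big(\frac1{\sqrt\tau}+\frac1{\sqrt{2p}}\Big)^2\le\frac{6p}\tau ,$$
by the triangle inequality for the two terms of $\pi$. The Cauchy–Schwarz inequality now gives
$$\frac14\le Q(\mathcal G)^2\le P(\mathcal G)\,\mathbb E_P\Big[\Big(\frac{dQ}{dP}\Big)^2\Big]\le P(\mathcal G)\Big(\frac{6ep}\tau\Big)^m .$$
Since $6e<17$, the theorem follows. ∎

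**Theorem 2.3.** *Let $\lambda>0$ and $\varepsilon\in(0,1]$, and let $R$ satisfy (A).*

*(i) Steps 1–2 of Algorithm 1 take time $e^{O(E)}\cdot\mathrm{poly}$.*

*(ii) With probability at least $0.99$, the feasible point produced by Step 2 and all later iterates have value at most $(1+\varepsilon)\,\mathrm{OPT}$.*

*(iii) For every outcome of the random draws, the algorithm stops after finitely many fits at a stable local minimum of (1).*

*Proof.* (i) We have $T=O(p)\exp\big(O(R^2H\log(ep/\tau)/(\lambda\varepsilon^2))\big)$. By Proposition A.1, each repetition takes time $(ep/\tau)^{10\kappa/\varepsilon}\,\mathrm{poly}$. The product is $e^{O(E)}\,\mathrm{poly}$.

(ii) Let $(\alpha^*,\beta^*,\beta_0^*)$ be the minimizer in (A). Step 1 keeps it feasible and does not increase the number of selections. Write $\mathrm{OPT}=l^*+r^*$, where $r^*=\frac\lambda2\|\beta^*\|_2^2$. Call a repetition *successful* if
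$$f(\alpha(v),\beta^*,\beta_0^*)\le(1+4\varepsilon/9)\,\mathrm{OPT}.$$

If $\beta^*=0$, the left side does not depend on the selection, so every repetition is successful. Otherwise apply Theorem 2.2 to the remaining samples with $\rho=\|\beta^*\|_2$. This is allowed because $\beta^*$ is $\tau$-sparse. The choice of $m$ gives
$$\frac{32\rho^2R^2H}m=\frac{64R^2H}{\lambda m}\,r^*\le\frac{\varepsilon^2}9\,r^* .$$
Hence, with probability at least $\frac14(17p/\tau)^{-m}$,
$$f(\alpha(v),\beta^*,\beta_0^*)\le\Big(\sqrt{l^*}+\frac\varepsilon3\sqrt{r^*}\Big)^2+r^*\le\Big(1+\frac\varepsilon3+\frac{\varepsilon^2}9\Big)\mathrm{OPT},$$
and the repetition is successful. All $T$ repetitions fail with probability at most $e^{-5}<0.01$.

In a successful repetition, Proposition A.1 yields a value at most
$$(1+\varepsilon/3)(1+4\varepsilon/9)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$
Steps 3–5 preserve feasibility and never increase $f$.

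(iii) Every update in Step 4 strictly decreases $f$. So does every update in Step 5: the exchange leaves the value unchanged, and the refit includes a coordinate with nonzero derivative. From Step 3 on, each iterate is the fit for one of finitely many pairs $(\alpha,S)$. The algorithm therefore stops.

Let $(\alpha,\beta,\beta_0)$ be the output, and let $\mathcal M$ be the set of minimizers of $f(\cdot,\beta,\beta_0)$ over $\mathcal A$. By Step 4, $\alpha\in\mathcal M$. Within class $z$, two members of $\mathcal M$ can differ only on samples whose loss equals the $k_z$-th smallest loss. Thus every $\alpha'\in\mathcal M$ arises from $\alpha$ by disjoint exchanges of the kind examined in Step 5.

The partial derivatives indexed by $F\cup\{0\}$ are affine in the selection. They vanish at $\alpha$ and after each single exchange. Hence they vanish at every $\alpha'\in\mathcal M$.

Every feasible $\beta'$ close enough to $\beta$ is supported in $F$. For $\alpha'\in\mathcal M$, convexity therefore gives
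$$f(\alpha',\beta',\beta_0')\ge f(\alpha',\beta,\beta_0)=f(\alpha,\beta,\beta_0).$$
Each of the finitely many $\alpha'\notin\mathcal M$ has a strictly larger value at $(\beta,\beta_0)$. By continuity, its value stays above $f(\alpha,\beta,\beta_0)$ in a neighborhood. ∎

For fixed $\kappa$ and $\varepsilon$, bound (3) gives three regimes for Steps 1–2.

| Selection ratios | Running time |
|---|---|
| $n/k$ and $p/\tau$ both bounded | $2^{O(\kappa/\varepsilon^2)}\,\mathrm{poly}$ |
| One of them bounded | $(np)^{O(\kappa/\varepsilon^2)}\,\mathrm{poly}$ |
| Arbitrary | $\exp\big(O(\kappa\varepsilon^{-2}\log(en)\log(ep))\big)\,\mathrm{poly}$ |

## 3 LOWER BOUNDS

We now show that the exponent $E$ cannot be reduced in general. In this section, an *approximation algorithm* returns, with probability at least $2/3$, a feasible point of (1) with value at most $(1+\varepsilon)\,\mathrm{OPT}$. All hypotheses concern randomized algorithms in the usual bit model.

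### 3.1 Complexity Hypotheses

**Gap-ETH** [25], [26]. For some constant gap, no $2^{o(N)}$-time algorithm distinguishes satisfiable 3-CNF formulas of size $O(N)$ from those in which every assignment violates a constant fraction of the clauses. We use its standard consequence through the linear-size reductions of [27]. There are constants $\Delta$ and $\gamma>0$ such that, given an $N$-vertex graph of maximum degree at most $\Delta$ and a number $C$, no $2^{o(N)}$-time algorithm distinguishes maximum cut at least $C$ from maximum cut at most $C-\gamma N$.

**Strong planted clique hypothesis** [28]. For some $a\in(0,1/2)$, no $M^{o(\log M)}$-time algorithm distinguishes, with constant advantage, the random graph $G(M,1/2)$ from the same graph with a planted clique of size $\lceil M^a\rceil$.

**ETH.** We use the following theorem of Manurangsi [29]. Under the exponential time hypothesis, there is $c>0$ such that no polynomial-time algorithm, given an $M$-vertex graph and $K$, distinguishes these two cases: the graph has a $K$-clique, or every $K$-vertex subgraph has edge density at most $M^{-1/(\log\log M)^c}$.

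### 3.2 Embedding a Bilinear Problem

Let $B$ be an $M\times M$ matrix with rows $B_i$, let $1\le K\le M$, and let $\delta>0$. Put
$$q_i=\frac1K\mathbf 1+\delta B_i .$$
The instance $\mathcal I(B,K,\delta)$ has positive samples $q_1,\dots,q_M$, negative samples $-q_1,\dots,-q_M$, and parameters $k_\pm=\tau=K$ and $\lambda=2$.

Let $V(B)$ be the largest sum of entries of a $K\times K$ submatrix of $B$. Let $W>0$ bound the spectral norms of all such submatrices. Let $t$ be the positive solution of $t(1+e^t)=1$. Then $\sigma'(t)=-t$ and $t>0.4$.

**Lemma 3.1.** *The optimal value of $\mathcal I(B,K,\delta)$ satisfies*
$$\big|\mathrm{OPT}-K(2\sigma(t)+t^2)+2t^2\delta V(B)\big|\le t^2\delta^2W^2K.\tag{6}$$
*If $\Gamma>0$, $\delta\le\Gamma/(2W^2K)$ and $\varepsilon=\delta\Gamma/(25K)$, then for any given $V_1$ an approximation algorithm distinguishes $V(B)\ge V_1$ from $V(B)\le V_1-\Gamma$.*

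*Proof.* For every $\beta$, sorting shows that a common index set is optimal in the two classes. Since $\sigma(u+\beta_0)+\sigma(u-\beta_0)\ge2\sigma(u)$, we may take $\beta_0=0$. Hence OPT is the minimum of
$$\Phi(A,\beta)=2\sum_{i\in A}\sigma(q_i^\top\beta)+\|\beta\|_2^2$$
over $|A|=K$ and $\|\beta\|_0\le K$.

For the lower bound, choose $S\supseteq\operatorname{supp}\beta$ with $|S|=K$. The tangent bound $\sigma(u)\ge\sigma(t)-t(u-t)$ and completion of the square give
$$\Phi(A,\beta)\ge2K(\sigma(t)+t^2)-t^2\Big\|\Big(\sum_{i\in A}q_i\Big)_S\Big\|_2^2 .$$
The squared norm equals $\|\mathbf 1+\delta B_{A,S}^\top\mathbf 1\|_2^2$, which is at most $K+2\delta V(B)+\delta^2W^2K$. This proves one side of (6).

For the upper bound, let $(A,S)$ attain $V(B)$ and take $\beta=t\mathbf 1_S$. Then $q_i^\top\beta=t+t\delta(B\mathbf 1_S)_i$. Since $\sigma''\le1/4$,
$$\Phi(A,\beta)\le2K\sigma(t)-2t^2\delta V(B)+\tfrac14t^2\delta^2W^2K+t^2K .$$
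This proves the other side.

By (6), the upper bound on OPT when $V(B)\ge V_1$ lies below the lower bound when $V(B)\le V_1-\Gamma$ by at least
$$2t^2\delta\Gamma-2t^2\delta^2W^2K\ge t^2\delta\Gamma>0.16\,\delta\Gamma .$$
Taking $\beta=0$ shows that $\mathrm{OPT}<2K$. The approximation error is therefore less than $2K\varepsilon=0.08\,\delta\Gamma$. Evaluating the returned point and the thresholds to accuracy $0.01\,\delta\Gamma$ decides the case. ∎

### 3.3 Optimality of the Exponent

**Theorem 3.2.**

*(i) Assume Gap-ETH. There is $\delta_0>0$ with the following property. For every polynomial-time computable rational $\delta=\delta(N)\in[N^{-1/2},\delta_0]$, there is a family of instances with*
$$n=2k=4N,\quad p=2\tau=2N,\quad\kappa=\Theta(\delta^2N),\quad\varepsilon=\Theta(\delta),\quad E=\Theta(\kappa/\varepsilon^2),$$
*on which no approximation algorithm runs in time $e^{o(E)}\,\mathrm{poly}$.*

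*(ii) Assume the strong planted clique hypothesis. The same conclusion holds on a family with $\kappa\le2$, $\varepsilon=1/800$ and $E=\Theta(\log n\log p)$.*

*(iii) Assume ETH. No approximation algorithm runs in polynomial time on all instances with $\kappa\le2$ and $\varepsilon=1/800$.*

*Proof.* (i) Let $L$ be the Laplacian of an $N$-vertex graph of maximum degree at most $\Delta$. Set
$$B=L\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad M=2N,\qquad K=N,\qquad W=4\Delta .$$
Index the rows and columns by pairs $(j,\pm)$. A set $A$ of indices defines a vector $u\in\{-1,0,1\}^N$ by $u_j=\mathbf 1_A(j,+)-\mathbf 1_A(j,-)$. If $S$ defines $u'$ in the same way, the entries of $B_{A,S}$ sum to $u^\top Lu'$.

Since $L$ is positive semidefinite,
$$u^\top Lu'\le\max\{u^\top Lu,\ u'^\top Lu'\}\le\max_{s\in\{\pm1\}^N}s^\top Ls=4\,\mathrm{maxcut}.$$
Equality is attained when $A=S$ contains one index from each pair, chosen according to a maximum cut. Thus $V(B)=4\,\mathrm{maxcut}$.

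Apply Lemma 3.1 with $V_1=4C$, $\Gamma=4\gamma N$, $\delta_0=2\gamma/W^2$ and $\varepsilon=4\gamma\delta/25$. We have $\|q_i\|_{(\tau)}\le N^{-1/2}+\delta W$, so $R=(1+W)\delta$ satisfies (A). Then $\kappa=(1+W)^2\delta^2N$ and $H=2\log\binom{2N}N=\Theta(N)$. Hence both $E$ and $\kappa/\varepsilon^2$ are $\Theta(N)$. An $e^{o(E)}\,\mathrm{poly}$-time algorithm would solve the gap version of maximum cut in time $2^{o(N)}$.

(ii) For an $M$-vertex graph with adjacency matrix $G$, put $B=(G+I)/K$. We may take $W=1$. Apply Lemma 3.1 with $V_1=K$, $\Gamma=K/4$, $\delta=1/8$ and $\varepsilon=1/800$. The entries of $q_i$ lie in $[0,9/(8K)]$, so $R^2=81/(64K)$ is valid and $\kappa=81/64$.

A $K$-clique gives $V(B)=K$. Now let the graph be $G(M,1/2)$ and $K=\lceil M^a\rceil$. The sum of a fixed $K\times K$ submatrix of $G+I$ has mean at most $K^2/2+K$. It depends on at most $K^2$ independent edges, each contributing at most 2. By Hoeffding's inequality, it exceeds $3K^2/4$ with probability $e^{-\Omega(K^2)}$. There are at most $M^{2K}$ submatrices, so $V(B)\le3K/4$ with probability $1-o(1)$.

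An approximation algorithm therefore detects the planted clique. Here $H=\Theta(K\log M)$ and $\log(ep/\tau)=\Theta(\log M)$, so $E=\Theta(\log^2M)$. The claim follows.

(iii) Use the construction of (ii) on the graphs in Manurangsi's theorem. We may assume that $K\ge2$ and that $M$ is large. In the negative case, every $K$-vertex subgraph has density at most $1/16$. By averaging, so does every larger subgraph. For $|A|=|S|=K$, the entries of $(G+I)_{A,S}$ then sum to at most
$$K+2\cdot\frac1{16}\binom{2K}2\le\frac{3K^2}4 .$$
Thus $V(B)\le3K/4$, and Lemma 3.1 distinguishes the two cases. ∎

Part (i) covers bounded $\kappa$, with $\delta$ of order $N^{-1/2}$, as well as constant $\varepsilon$. In the first case, the sample block is solved by sorting, and Proposition A.1 approximates the feature block in time $2^{O(\sqrt N)}$. Yet under Gap-ETH the joint problem has no $2^{o(N)}$-time algorithm.

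## 4 DISCUSSION AND CONCLUSION

For the hybrid SFS model with $\lambda>0$, we strengthened the local convergence theorem of [1] to finite termination at a stable local minimum that is, with high probability, within a factor $1+\varepsilon$ of the optimum. This required changes to the initialization, the feature solver and the handling of ties. Neither cardinality constraint is relaxed, and no distribution is assumed for the data.

The result has three limits. First, the bound is informative only when $kR^2/\lambda$ is moderate, and the constants are too large to suggest a practical number of restarts. Second, we bound the time needed to reach the approximation guarantee, but prove only finiteness for the descent that follows. Third, the lower bounds match the exponent on two families, rather than for every combination of parameters.

Theorem 2.2 does not involve the regularizer, so it also applies to classifiers of bounded norm in the partial $\ell_1$ model of [1]. We have not proved an analogue of Theorem 2.3 for that model, whose leading coefficients are unpenalized.

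## REFERENCES

[1] E. Adeli, X. Li, D. Kwon, Y. Zhang, and K. M. Pohl, "Logistic regression confined by cardinality-constrained sample and feature selection," *IEEE TPAMI*, 2020.

[2] P. J. Rousseeuw and K. Van Driessen, "Computing LTS regression for large data sets," *Data Min. Knowl. Discov.*, 2006.

[3] F. S. Kurnaz, I. Hoffmann, and P. Filzmoser, "Robust and sparse estimation methods for high dimensional linear and logistic regression," arXiv:1703.04951.

[4] E. Yang, A. Lozano, and A. Aravkin, "A general family of trimmed estimators for robust high-dimensional data analysis," arXiv:1605.08299.

[5] S. Yagishita, "Fast algorithm for sparse least trimmed squares via trimmed-regularized reformulation," arXiv:2410.04554.

[6] H. Nojavan, C. Moon, and M. Ahn, "A nonconvex framework for joint sparse sample weighting and parameter estimation," arXiv:2610.33957.

[7] J.-S. Pang, M. Razaviyayn, and A. Alvarado, "Computing B-stationary points of nonsmooth DC programs," *Math. Oper. Res.*, 2017.

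[8] M. Li, M. R. Metel, and A. Takeda, "Modified K-means algorithm with local optimality guarantees," *ICML*, 2025.

[9] L. Insolia, A. Kenney, F. Chiaromonte, and G. Felici, "Simultaneous feature selection and outlier detection with optimality guarantees," arXiv:2007.06114.

[10] L. Insolia, A. Kenney, M. Calovi, and F. Chiaromonte, "Robust variable selection with optimality guarantees for high-dimensional logistic regression," *Stats*, 2021.

[11] X. Meng, A. Gómez, and R. Mazumder, "Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements," arXiv:2604.11584.

[12] W. Xie and X. Deng, "Scalable algorithms for the sparse ridge regression," arXiv:1806.03756.

[13] S. Yi and Y. Li, "Relax-and-sparsify approximation algorithms for sparse ridge regression," arXiv:2611.19738.

[14] E. Price, S. Silwal, and S. Zhou, "Hardness and algorithms for robust and sparse optimization," arXiv:2206.14354.

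[15] S. Ben-David and H. U. Simon, "Efficient learning of linear perceptrons," *NIPS*, 2000.

[16] I. Diakonikolas, D. M. Kane, and P. Manurangsi, "Nearly tight bounds for robust proper learning of halfspaces with a margin," arXiv:1908.11335.

[17] Y. Zhang, J. D. Lee, M. J. Wainwright, and M. I. Jordan, "Learning halfspaces and neural networks with random initialization," arXiv:1511.07948.

[18] R. J. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," *EC*, 2003.

[19] S. Barman, "Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem," *STOC*, 2015.

[20] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[22] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, 2010.

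[23] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," arXiv:2006.14571.

[24] E. Hazan and R. Krauthgamer, "How hard is it to approximate the best Nash equilibrium?" *SIAM J. Comput.*, 2011.

[25] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[26] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *ICALP*, 2017.

[27] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.

[28] P. Manurangsi, A. Rubinstein, and T. Schramm, "The strongish planted clique hypothesis and its consequences," *ITCS*, 2021.

[29] P. Manurangsi, "Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph," *STOC*, 2017.

## APPENDIX: EXCHANGE METHOD FOR THE FEATURE BLOCK

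Fix $\alpha\in\mathcal A$ whose selected samples satisfy $\|x_i\|_{(\tau)}\le R$. Put $\theta=\varepsilon/10$ and $c_j=\sum_i\alpha_ix_{ij}^2$. Call feature $j$ *heavy* if $c_j>\theta\lambda$, and *light* otherwise.

Let $\varphi(S)$ be the value of $\mathrm{fit}(\alpha,S)$. Standard convex optimization finds, in polynomial time, a point supported in $S$ whose value $\psi(S)$ satisfies
$$\varphi(S)\le\psi(S)\le\Big(1+\frac\theta{4p}\Big)\varphi(S).$$

> **Algorithm 2** Feature Selection for Fixed $\alpha$
>
> For each set $Z$ of at most $\tau$ heavy features:
>
> 1. Set $J=\emptyset$. A *neighbor* of $J$ is a set of at most $\tau-|Z|$ light features obtained from $J$ by one insertion, deletion or exchange.
> 2. While some neighbor $J'$ has $\psi(Z\cup J')<(1-\frac\theta{2p})\,\psi(Z\cup J)$, set $J\leftarrow J'$.
>
> **Output:** the best point computed.

**Proposition A.1.** *Let $\varphi^\circ=\min\{f(\alpha,\beta,\beta_0):\|\beta\|_0\le\tau\}$. Algorithm 2 returns a feasible point of value at most $(1+\varepsilon/3)\varphi^\circ$ in time $(ep/\tau)^{10\kappa/\varepsilon}\,\mathrm{poly}$.*

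*Proof.* Let $(\beta^\circ,\beta_0^\circ)$ attain $\varphi^\circ$.

*Running time.* The sum of $c_j$ over any set of at most $\tau$ features is at most $kR^2=\kappa\lambda$. If there are at most $\tau$ heavy features, their number is therefore at most $\kappa/\theta$, and there are at most $2^{\kappa/\theta}$ sets $Z$. Otherwise $\tau\le\kappa/\theta$, and there are at most $(ep/\tau)^\tau$ sets. In both cases there are at most $(ep/\tau)^{\kappa/\theta}$.

By (2) and the Cauchy–Schwarz inequality,
$$l(\alpha,0,\beta_0^\circ)\le\Big(\sqrt{l(\alpha,\beta^\circ,\beta_0^\circ)}+\tfrac12\sqrt k\,R\|\beta^\circ\|_2\Big)^2\le(1+\kappa/2)\,\varphi^\circ .$$
Each search thus starts at a value at most $(2+\kappa)\varphi^\circ$ and never goes below $\varphi^\circ$. It makes at most $(2p/\theta)\log(2+\kappa)$ moves, each examining $O(p^2)$ neighbors.

*Accuracy.* Let $Z$ and $J^\circ$ be the heavy and light parts of $\operatorname{supp}\beta^\circ$. Let $J$ be the final set of the search for this $Z$. Write $(\beta,\beta_0)=\mathrm{fit}(\alpha,Z\cup J)$ and $\varphi=\varphi(Z\cup J)$. The stopping rule and the accuracy of $\psi$ give
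$$\varphi(Z\cup J')\ge(1-\theta/p)\,\varphi\quad\text{for every neighbor }J'.\tag{7}$$

Partition $J\triangle J^\circ$ as follows. Pair elements of $J\setminus J^\circ$ with elements of $J^\circ\setminus J$ for as long as possible, and leave the rest as singletons. For each part $P$, the set $J\triangle P$ is a neighbor. Indeed, an unpaired insertion occurs only if $|J|<|J^\circ|\le\tau-|Z|$.

Put $d=\beta^\circ-\beta$, and let $d_P$ agree with $d$ on $P$ and vanish elsewhere. Let $\nabla$ be the gradient of $f$ with respect to $\beta$ at $(\alpha,\beta,\beta_0)$. It vanishes on $Z\cup J$, and the derivative in $\beta_0$ also vanishes. Convexity of $l$ gives
$$\varphi^\circ\ge\varphi+\nabla^\top d+\frac\lambda2\|d\|_2^2\ge\varphi+\sum_P\Big(\nabla^\top d_P+\frac\lambda2\|d_P\|_2^2\Big).\tag{8}$$

Each part consists of at most two light features, so $\sum_i\alpha_i(x_i^\top d_P)^2\le2\theta\lambda\|d_P\|_2^2$. The vector $\beta+d_P$ is supported in $Z\cup(J\triangle P)$. By (7) and $\sigma''\le1/4$,
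$$\Big(1-\frac\theta p\Big)\varphi\le f(\alpha,\beta+d_P,\beta_0)\le\varphi+\nabla^\top d_P+\frac\lambda2\|d_P\|_2^2+\frac{\theta\lambda}4\|d_P\|_2^2.\tag{9}$$

At each index of $J\triangle J^\circ$, at least one of $\beta$ and $\beta^\circ$ is zero. Hence
$$\sum_P\|d_P\|_2^2\le\|\beta\|_2^2+\|\beta^\circ\|_2^2\le\frac{2(\varphi+\varphi^\circ)}\lambda .$$
Summing (9) over the at most $p$ parts and using (8), we obtain $\varphi^\circ\ge\varphi-\theta\varphi-\frac\theta2(\varphi+\varphi^\circ)$. The returned value is therefore at most
$$\Big(1+\frac\theta4\Big)\frac{1+\theta/2}{1-3\theta/2}\,\varphi^\circ\le\Big(1+\frac\varepsilon{40}\Big)\Big(1+\frac\varepsilon4\Big)\varphi^\circ\le\Big(1+\frac\varepsilon3\Big)\varphi^\circ .\qquad∎$$
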